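# AN INERTIAL HALPERN METHOD FOR MONOTONE INCLUSIONS IN ALL REFLEXIVE BANACH SPACES, AND THE NECESSITY OF REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be maximal monotone operators on a real reflexive Banach space, with $A$ defined everywhere. We give an inertial Halpern method with feedback step lengths which converges strongly to the Bregman projection of its anchor onto the zeros of $A+B$, whenever zeros exist. An iteration uses one value of $A$ and one metric resolvent of $B$. The operator $A$ need not be continuous, the Bregman function need be neither differentiable nor uniformly convex, and Nesterov's inertial coefficients are allowed. We also prove that in a nonreflexive space no deterministic first-order method converges, even weakly, to a solution of every such solvable problem. Finally, for locally uniformly convex norms on the space and its dual, and given a growth bound for $A$, a variant of the method converges to a least-residual solution whenever one exists.

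*2020 Mathematics Subject Classification.* 47H05, 47J25, 46B10, 90C25.

*Key words and phrases.* Bregman projection, Halpern iteration, inertia, least-residual solution, monotone inclusion, reflexivity.

## 1. Introduction

Let $E$ be a real Banach space and let $A,B:E\to2^{E^*}$ be maximal monotone, with $\operatorname{dom}A=E$. We study the variational inclusion problem
$$\text{find } x\in E \text{ such that } 0\in Ax+Bx, \tag{1.1}$$
and write $\Gamma$ for its solution set. Convex minimization, saddle point and split feasibility problems all have this form. A splitting method for (1.1) evaluates $A$ explicitly and uses $B$ through a resolvent.

Oyewole and Reich [19, Theorem 3.3] combined a Bregman forward-backward step with Halpern's anchoring [12] and the inertial term $\theta_n(\nabla f(x_n)-\nabla f(x_{n-1}))$. Their theorem asserts strong convergence, in a reflexive space, to the Bregman projection $\Pi_\Gamma v$ of the anchor $v$. It has four restrictions.

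(i) The function $f$ is uniformly Fréchet differentiable and totally convex on bounded sets. Such a function exists only if $E$ is superreflexive (Example 5.1).

(ii) The operator $A$ is single-valued and Bregman inverse strongly monotone (BISM).

(iii) The coefficient $\theta_n$ is reduced during the run so that the inertial term is $o(\alpha_n)$, where $\alpha_n$ is the weight of the anchor.

(iv) The problem has a solution.

We read their theorem with $A$ monotone, as their abstract indicates. The BISM property alone does not even make $\Gamma$ convex (Example 5.2).

Some of these restrictions have been relaxed in special spaces. In Hilbert space, linesearches handle non-Lipschitz operators [27, 17]. For Lipschitz monotone $A$, Li, Sun, Wang, Zhang and Zhao [15] obtain strong convergence there with inertial coefficients tending to one, together with an $O(1/n)$ residual. Iterative regularization treats general monotone operators in Hilbert space [7] and in Banach spaces with uniform geometry [2]. Tseng-type methods for Lipschitz operators in Banach spaces appear in [26, 1].

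In reflexive spaces, Bùi and Combettes [8] study Bregman forward-backward splitting under a condition that generalizes cocoercivity. Combettes and Nguyen [10] obtain strong convergence using the resolvents of both operators. The recent hybrid scheme in [28] still relies on total convexity on bounded sets. Shrinking projection methods can dispense with uniform convexity [14], but they project onto a growing intersection of half-spaces.

For unsolvable problems in Hilbert space, the least residual can be approximated [22, 20]. Points attaining it are closely related to the normal solutions of [4], which are approximated for affine operators in [16].

We prove three results.

- **Theorem 3.4** removes (i), (ii) and (iii) together. It holds in every reflexive space, for every pair $A,B$ as above with $\Gamma\ne\emptyset$. The function $f$ is continuous, convex and strongly coercive, and satisfies a pointwise consistency condition. The inertia may be any constant in $[0,1)$, or Nesterov's sequence. Only a fixed number of vectors is stored.
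- **Theorem 3.5** also replaces (iv) by the existence of a point of least residual. It needs a growth bound for $A$ and locally uniformly convex norms on $E$ and $E^*$.
- **Theorem 3.6** shows that in every nonreflexive space, each deterministic first-order method fails on some solvable problem in which $A$ is a Lipschitz gradient. Thus the class of spaces in Theorem 3.4 cannot be enlarged.

To our knowledge, Theorem 3.4 is the first strong convergence theorem for an explicit Halpern-type method that covers arbitrary everywhere defined maximal monotone operators beyond superreflexive spaces. This generality has a cost. The step lengths are chosen by feedback and may be small, the metric resolvent replaces the Bregman resolvent of [19], and no rate is claimed.

The method is a form of iterative regularization [7, 2]. Its analysis uses the mirror descent energy [18], ergodic averages as in [21], and the sequence $\{t_n\}$ of Attouch and Cabot [3]. The step that replaces uniform convexity is Lemma 3.3. It adapts a familiar linesearch argument: if the steps were summable, the dual trajectory would have finite length, and continuity at its endpoint would keep the steps away from zero.

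Section 2 collects the tools, and Section 3 contains the algorithm and the three theorems. Applications, examples and conclusions follow in Sections 4, 5 and 6.

## 2. Preliminaries

Except in Theorem 3.6 and Corollary 3.7, $E$ is reflexive. Such a space has an equivalent norm for which both $E$ and $E^*$ are locally uniformly convex (Troyanski and Asplund; see [11]). We fix such a norm. This is no restriction in Theorem 3.4, whose hypotheses on $A,B,f$ and whose conclusion do not depend on the choice of equivalent norm. We put $h=\frac12\|\cdot\|^2$ and denote the duality mapping by $J=\nabla h$.

For a continuous convex function $f:E\to\mathbb R$ with conjugate $f^*$, set
$$V_f(y,\xi)=f(y)-\langle \xi,y\rangle+f^*(\xi)\ge0 .$$
This function is convex in each variable and vanishes exactly when $\xi\in\partial f(y)$. If $\xi\in\partial f(x)$, then
$$V_f(y,\xi)=f(y)-f(x)-\langle\xi,y-x\rangle, \tag{2.1}$$
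which is the Bregman distance $D_f(y,x)$ when $f$ is differentiable.

**Definition 2.1.** A continuous convex function $f:E\to\mathbb R$ is *admissible* if

(F1) $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;

(F2) for each $p\in E$, the relations $\xi_n\in\partial f(x_n)$ and $V_f(p,\xi_n)\to0$ imply $x_n\to p$.

Given $v\in E$ and $v^*\in\partial f(v)$, we write $g=V_f(\cdot,v^*)$. Then $g\ge0$, and (F1) gives
$$\sup_{z\in E}\,(K\|z\|-g(z))<\infty\quad\text{for every }K>0. \tag{2.2}$$

**Lemma 2.2.** *Let $f$ be admissible.*

(i) *$f^*$ and $\partial f^*$ are bounded on bounded sets, and $V_f(y,\cdot)$ has bounded sublevel sets for each $y$. This part does not use* (F2).

(ii) *$\partial f^*$ is a single-valued, norm-to-norm continuous map $\nabla f^*:E^*\to E$.*

(iii) *$g$ has a unique minimizer $\Pi_Sv$ on each nonempty closed convex set $S$.*

*Proof.* (i) By (2.2), $f^*$ is bounded on bounded sets, and hence Lipschitz on them. If $f\le C$ on the ball of radius $\rho$ about $y$, then $V_f(y,\xi)\ge f(y)-C+\rho\|\xi\|$.

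(ii) By reflexivity, $\partial f^*(\xi)$ is a nonempty subset of $E$. Let $\xi_n\to\xi$, $p\in\partial f^*(\xi)$ and $x_n\in\partial f^*(\xi_n)$. Then $V_f(p,\xi_n)\to V_f(p,\xi)=0$, so $x_n\to p$. This proves both assertions.

(iii) A minimizer exists by coercivity and weak lower semicontinuity. If $f$ were affine on a nondegenerate segment, a subgradient at the midpoint would be a subgradient at both ends, contrary to (ii). So $g$ is strictly convex. □

For differentiable $f$, the point $\Pi_Sv$ is the usual Bregman projection. In general it depends on the chosen $v^*$.

**Remark 2.3.** (a) The functions used in [19] are admissible. Indeed, the sequence $\{x_n\}$ in (F2) is bounded by Lemma 2.2(i), and total convexity on bounded sets then gives $x_n\to p$.

(b) The function $h$ is admissible, so every reflexive space carries an admissible function. To see this, note that
$$V_h(y,\xi)\ge\tfrac12(\|y\|-\|\xi\|)^2. \tag{2.3}$$
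If $V_h(p,Jx_n)\to0$, then $\|x_n\|\to\|p\|$ and $\langle Jx_n,p+x_n\rangle\to2\|p\|^2$. Hence $\|p+x_n\|\to2\|p\|$, and local uniform convexity gives $x_n\to p$. In the same way $h^*$ is admissible on $E^*$. By Lemma 2.2(ii), $J$ is a homeomorphism.

(c) If $f$ is admissible and $\phi$ is continuous and convex, then $f+\phi$ is admissible, by the subdifferential sum rule and (2.1). Thus admissible functions can be nonsmooth.

We use the following classical facts.

**Lemma 2.4.** (i) [23] *A monotone operator with domain $E$ is bounded on a neighborhood of each point.*

(ii) [24, 25] *If $A$ and $B$ are maximal monotone and $\operatorname{dom}A=E$, then $A+B$ is maximal monotone and the closure of its range is convex.*

(iii) [6] *Let $B$ be maximal monotone and $\tau>0$. For each $x\in E$ there is a unique point $R_\tau x$, the metric resolvent, such that*
$$B_\tau x:=\tau^{-1}J(x-R_\tau x)\in B(R_\tau x).$$
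*The map $B_\tau:E\to E^*$ is monotone.*

If $b\in By$ and $d=\|x-R_\tau x\|$, the monotonicity of $B$ gives
$$\langle B_\tau x-b,x-y\rangle\ge\langle B_\tau x-b,x-R_\tau x\rangle\ge \frac{d^2}{\tau}-\|b\|d\ge-\frac\tau4\|b\|^2. \tag{2.4}$$

Our only assumption on the inertial coefficients is the following condition from [3]:
$$\theta_n\ge0\quad\text{and}\quad t_n:=\sum_{j\ge n}\theta_n\theta_{n+1}\cdots\theta_j<\infty\quad\text{for all }n\ge1. \tag{2.5}$$
Note that $t_n=\theta_n(1+t_{n+1})$. For $\theta_n\equiv\theta\in[0,1)$ we have $t_n=\theta/(1-\theta)$. For Nesterov's choice $\theta_n=(n-1)/(n+2)$ we have $t_n=(n-1)/2$.

Given $\{\xi_n\}_{n\ge0}\subset E^*$, define
$$\omega_n=\xi_n+\theta_n(\xi_n-\xi_{n-1}),\qquad \zeta_n=\xi_n+t_n(\xi_n-\xi_{n-1}). \tag{2.6}$$
Thus $\zeta_n$ is the point at which the sequence would come to rest under inertia alone.

**Lemma 2.5.** *Assume (2.5). If $\Phi:E^*\to[0,\infty)$ is convex and $\Phi(\zeta_n)\to0$, then $\Phi(\xi_n)\to0$ and $\Phi(\omega_n)\to0$.*

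*Proof.* With $\kappa_n=t_n/(1+t_n)$ we have
$$\xi_n=\kappa_n\xi_{n-1}+(1-\kappa_n)\zeta_n,\qquad \omega_n=\kappa_{n+1}\xi_n+(1-\kappa_{n+1})\zeta_n .$$
Hence $\Phi(\xi_n)\le\kappa_m\cdots\kappa_n\Phi(\xi_{m-1})+\sup_{j\ge m}\Phi(\zeta_j)$ for $n\ge m$. Moreover,
$$(1+t_m)\,\kappa_m\cdots\kappa_n=\theta_m\cdots\theta_n(1+t_{n+1})=\sum_{j\ge n}\theta_m\cdots\theta_j\to0\quad(n\to\infty).$$
Letting $n\to\infty$ and then $m\to\infty$ gives $\Phi(\xi_n)\to0$. The formula for $\omega_n$ gives the second assertion. □

## 3. Main results

The iterations are grouped into stages. Stage $k$ uses a monotone operator $M_k:E\to2^{E^*}$ with domain $E$. For problem (1.1), the basic choice is
$$M_k=k\,(A+B_{1/k^2}). \tag{3.1}$$
Computing an element of $M_kw$ then takes one element of $Aw$ and one resolvent of $B$.

**Algorithm 3.1.** Inertial Halpern method with feedback steps

**Initialization:** Take an admissible $f$ and coefficients satisfying (2.5). Choose $v,x_0,x_1\in E$ and subgradients $v^*,\xi_0,\xi_1$ of $f$ at these points. Put $n=k=1$ and $\eta_1=1$.

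**Step 1:** Form $\omega_n$ and $\zeta_n$ by (2.6). Put $w_n=\nabla f^*(\omega_n)$, take any $m_n\in M_kw_n$, and set
$$r_n=v^*-\omega_n-m_n,\qquad \hat\zeta_n=\zeta_n+\eta_nr_n,\qquad \hat z_n=\nabla f^*(\hat\zeta_n).$$

**Step 2:** If
$$(1+\|\hat z_n\|)\,\|\hat\zeta_n-\omega_n\|+(1+\|m_n\|)\,\|\hat z_n-w_n\|\le\frac1k, \tag{3.2}$$
put $\beta_n=\eta_n$ and $\eta_{n+1}=\min\{1,2\eta_n\}$. Otherwise put $\beta_n=0$ and $\eta_{n+1}=\eta_n/2$.

**Step 3:** With $\alpha_n=\beta_n/(1+t_{n+1})$, compute
$$\xi_{n+1}=\alpha_nv^*+(1-\alpha_n)\omega_n-\alpha_nm_n,\qquad x_{n+1}=\nabla f^*(\xi_{n+1}).$$
If the numbers $\beta_i$ of the current stage have sum at least $1$, increase $k$ by one. Increase $n$ by one and go to Step 1.

There is no inner loop, and $\theta_n$ is never modified. When (3.2) fails, the iterate moves by inertia alone.

We write $z_n=\nabla f^*(\zeta_n)$. The letter $C$ denotes constants independent of $n$ and $k$, except in Lemma 3.3, where $k$ is fixed.

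**Lemma 3.2.** *If $n$ belongs to stage $k$, then $\zeta_{n+1}=\zeta_n+\beta_nr_n$ and, for every $y\in E$,*
$$(1+\beta_n)V_f(y,\zeta_{n+1})\le V_f(y,\zeta_n)+\beta_n\Big[g(y)-g(z_{n+1})-\langle m_n,w_n-y\rangle+\frac{1+\|y\|}k\Big]. \tag{3.3}$$
*If $\beta_n>0$, then also $\|z_{n+1}-w_n\|\le1/k$ and $\|\zeta_{n+1}-\omega_n\|\le1/k$.*

*Proof.* Since $\xi_{n+1}-\xi_n=\theta_n(\xi_n-\xi_{n-1})+\alpha_nr_n$, we have
$$\zeta_{n+1}=\xi_n+(1+t_{n+1})(\xi_{n+1}-\xi_n)=\zeta_n+\beta_nr_n .$$
This settles the case $\beta_n=0$. If $\beta_n>0$, then $\zeta_{n+1}=\hat\zeta_n$ and (3.2) holds, which gives the last assertion.

Write $z=z_{n+1}$. By the convexity of $f^*$,
$$V_f(y,\zeta_{n+1})-V_f(y,\zeta_n)\le\beta_n\langle r_n,z-y\rangle .$$
We split the pairing as
$$\langle r_n,z-y\rangle=\langle v^*-\zeta_{n+1},z-y\rangle-\langle m_n,w_n-y\rangle+\langle\zeta_{n+1}-\omega_n,z-y\rangle+\langle m_n,w_n-z\rangle .$$
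By (2.1), the first term equals $g(y)-g(z)-V_f(y,\zeta_{n+1})$. By (3.2), the last two terms have sum at most $(1+\|y\|)/k$. □

**Lemma 3.3.** *Every stage ends after finitely many iterations.*

*Proof.* Suppose that stage $k$ never ends. Then $\sum_n\beta_n<\infty$. We consider only indices in this stage.

By Lemma 2.4(i), there are $\rho,K>0$ such that $M_k$ is bounded by $K$ on the ball $\|y\|\le\rho$. For such $y$, monotonicity gives $\langle m_n,w_n-y\rangle\ge-K(\|w_n\|+\rho)$. Optimizing over $y$, we get
$$\langle m_n,w_n\rangle\ge\rho\|m_n\|-K(\|w_n\|+\rho).$$
Insert this in (3.3) with $y=0$. Since $\|w_n\|\le\|z_{n+1}\|+1$ when $\beta_n>0$, (2.2) yields
$$V_f(0,\zeta_{n+1})\le V_f(0,\zeta_n)+\beta_n(C-\rho\|m_n\|).$$
Hence $\sum_n\beta_n\|m_n\|<\infty$, and $\{\zeta_n\}$ is bounded by Lemma 2.2(i). By Lemma 3.2, the vectors $\omega_n$ with $\beta_n>0$ are bounded too. Therefore
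$$\sum_n\|\zeta_{n+1}-\zeta_n\|=\sum_n\beta_n\|r_n\|<\infty,$$
and $\zeta_n$ converges in norm to some $\zeta$.

Lemma 2.5 with $\Phi=\|\cdot-\zeta\|$ gives $\omega_n\to\zeta$, so $w_n\to\nabla f^*(\zeta)$. By local boundedness, $\{m_n\}$ and $\{r_n\}$ are bounded. Since $\nabla f^*$ is continuous at $\zeta$, there are $\bar\eta>0$ and $N$ such that (3.2) holds whenever $n\ge N$ and $\eta_n\le\bar\eta$.

It follows that $\eta_n\ge\min\{\eta_N,\bar\eta/2\}$ for all $n\ge N$. Each failure of (3.2) halves $\eta_n$, so (3.2) holds infinitely often. Thus $\sum_n\beta_n=\infty$, a contradiction. □

Let $n_k$ be the first index of stage $k$, and write $U^+=\max\{U,0\}$. We record an elementary estimate. Suppose that $\delta\ge0$ and that real numbers $U_n$ satisfy
$$(1+\beta_n)U_{n+1}\le U_n+\beta_n\delta\qquad(n_k\le n<n_{k+1}).$$
Then $U_{n+1}-\delta\le(U_n-\delta)/(1+\beta_n)$. The product of the factors $1+\beta_n$ over a stage is at least $2$. Consequently,
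$$U_{n_{k+1}}^+\le\tfrac12U_{n_k}^++\delta,\qquad U_n^+\le U_{n_k}^++\delta\quad(n_k\le n\le n_{k+1}). \tag{3.4}$$

**Theorem 3.4.** *Let $E$ be a real reflexive Banach space, let $f$ be admissible, and let $\{\theta_n\}$ satisfy (2.5). Let $A,B:E\to2^{E^*}$ be maximal monotone with $\operatorname{dom}A=E$. Run Algorithm 3.1 with (3.1) or, more generally, with*
$$M_k=\sigma_k(A+B_{\tau_k}+c_k),$$
*where $\sigma_k,\tau_k>0$ and $c_k\in E^*$ satisfy*

(C1) $\sigma_k\to\infty$;

(C2) $\sigma_k(\tau_k+\|c_k\|)\to0$.

*If $\Gamma\ne\emptyset$, then $\{x_n\}$ and $\{w_n\}$ converge strongly to $\Pi_\Gamma v$. If $\Gamma=\emptyset$, then $\{\omega_n\}$ is unbounded.*

*Proof.* By Lemma 3.3, the stage number $k$ tends to infinity with $n$. Put $\varepsilon_k=1/k+\sigma_k(\tau_k+\|c_k\|)$, so that $\varepsilon_k\to0$.

Fix $y\in\operatorname{dom}B$ and $u=a+b$ with $a\in Ay$ and $b\in By$. The monotonicity of $A$ and (2.4) give
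$$\langle m_n,w_n-y\rangle\ge\sigma_k\Big(\langle u+c_k,w_n-y\rangle-\frac{\tau_k}4\|b\|^2\Big).$$
Lemma 3.2 therefore yields, with $C$ depending on $y$ and $b$,
$$
\begin{aligned}
(1+\beta_n)V_f(y,\zeta_{n+1})\le V_f(y,\zeta_n)+\beta_n\Big[&g(y)-g(z_{n+1})-\sigma_k\langle u,z_{n+1}-y\rangle\\
&+\frac{\sigma_k\|u\|}k+C\varepsilon_k(1+\|z_{n+1}\|)\Big].
\end{aligned}\tag{3.5}
$$

Assume that $\Gamma\neq\emptyset$. This set is closed and convex because $A+B$ is maximal monotone. Let $p=\Pi_\Gamma v$.

*Boundedness.* Take $(y,u)=(p,0)$ in (3.5). By (2.2), the bracket is bounded above, so
$$V_f(p,\zeta_{n+1})\le\max\{V_f(p,\zeta_n),C\}.$$
By Lemma 2.2(i), the sequences $\{\zeta_n\}$ and $\{z_n\}$ are bounded, and so is $\{V_f(y,\zeta_n)\}$ for each $y$.

*Weak cluster points of the averages.* Define a bounded sequence by
$$\bar z_1=z_1,\qquad(1+\beta_n)\bar z_{n+1}=\bar z_n+\beta_nz_{n+1}.$$
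Fix $(y,u)$ in the graph of $A+B$ and put $\ell_n=\langle u,\bar z_n-y\rangle$. For $n_k\le n\le n_{k+1}$, let $U_n=\ell_n+V_f(y,\zeta_n)/\sigma_k$. Dividing (3.5) by $\sigma_k$ and using $g\ge0$, we obtain
$$(1+\beta_n)U_{n+1}\le U_n+\beta_nC\Big(\frac1{\sigma_k}+\frac1k\Big)\qquad(n_k\le n<n_{k+1}).$$
Since $\ell_n\le U_n\le\ell_n+C/\sigma_k$, (3.4) and (C1) show that, as $k\to\infty$,
$$\ell_{n_{k+1}}^+\le\tfrac12\ell_{n_k}^++o(1),\qquad\max_{n_k\le n\le n_{k+1}}\ell_n^+\le\ell_{n_k}^++o(1).$$
Thus $\ell_n^+\to0$. Every weak cluster point $q$ of $\{\bar z_n\}$ therefore satisfies $\langle u,y-q\rangle\ge0$ for all $(y,u)$ in the graph of $A+B$. By maximality, $q\in\Gamma$. Reflexivity and the weak lower semicontinuity of $g$ now give
$$\liminf_{n\to\infty}g(\bar z_n)\ge g(p). \tag{3.6}$$

*Strong convergence.* Put $W_n=V_f(p,\zeta_n)+g(\bar z_n)-g(p)$. By convexity,
$$(1+\beta_n)g(\bar z_{n+1})\le g(\bar z_n)+\beta_ng(z_{n+1}).$$
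Adding this to (3.5) with $(y,u)=(p,0)$ gives
$$(1+\beta_n)W_{n+1}\le W_n+\beta_nC\varepsilon_k .$$
By (3.4), $W_n^+\to0$. Together with (3.6), this shows that $V_f(p,\zeta_n)\to0$. Lemma 2.5 with $\Phi=V_f(p,\cdot)$ gives $V_f(p,\xi_n)\to0$ and $V_f(p,\omega_n)\to0$. By (F2), $x_n\to p$ and $w_n\to p$.

Finally, drop the assumption $\Gamma\ne\emptyset$ and suppose that $\{\omega_n\}$ is bounded. Then $\{\zeta_n\}$ is bounded by Lemma 3.2. The argument showing that weak cluster points of $\{\bar z_n\}$ lie in $\Gamma$ used only (3.5) and this boundedness. Hence $\Gamma\ne\emptyset$. □

We turn to problems that may have no solution. By Lemma 2.4(ii), the closure of the range of $A+B$ has a unique element $\bar u$ of least norm. The closed convex set
$$\Gamma_*=(A+B)^{-1}(\bar u)$$
consists of the minimizers of $x\mapsto\operatorname{dist}(0,Ax+Bx)$. It equals $\Gamma$ whenever $\Gamma\ne\emptyset$.

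The vector $\bar u$ is unknown, so we estimate it by an auxiliary run on a faster scale. A two-scale estimate of this kind is used for affine operators in Hilbert space in [16].

Suppose that $\mu(r)=\sup\{\|a\|:a\in Ax,\ \|x\|\le r\}$ is finite for all $r$, and choose $\tau_k$ with
$$0<\tau_k\le k^{-2},\qquad\sup_k\tau_k\,\mu(k^2)^2<\infty. \tag{3.7}$$
For example, $\tau_k=4^{-k}$ works for every $A$ of polynomial growth. We perform the following two runs of Algorithm 3.1, which can be interleaved stage by stage.

*Auxiliary run.* Use $h$ in place of $f$, the anchor $0$, and $M_kx=(A+B_{\tau_k})(kx)$. Let $s_k$ be the point $z_{n_k}$ of this run, and put
$$\delta_k=\sup\{\|Js-Js_k\|:V_h(s,Js_k)\le k^{-1/2}\},\qquad\sigma_k=(\delta_k+k^{-2})^{-1/2}.$$
The number $\delta_k$ is finite by (2.3) and depends only on $k$, $s_k$ and the norm. In a nonzero Hilbert space it is $\sqrt2\,k^{-1/4}$.

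*Main run.* Use $f$, the anchor $v$, and $M_k=\sigma_k(A+B_{\tau_k}+Js_k)$.

**Theorem 3.5.** *Let $E$, $f$, $\{\theta_n\}$, $A$ and $B$ be as in Theorem 3.4, with the norms of $E$ and $E^*$ locally uniformly convex. Assume that $A$ is bounded on bounded sets, that (3.7) holds, and that $\Gamma_*\ne\emptyset$. Then $-Js_k\to\bar u$, and the iterates $x_n$ of the main run converge strongly to $\Pi_{\Gamma_*}v$.*

*Proof.* Put $\bar s=-J^{-1}\bar u$ and fix $q\in\Gamma_*$. The minimality of $\|\bar u\|$ gives $\langle u-\bar u,\bar s\rangle\le0$ for every $u$ in the range of $A+B$. Hence
$$\langle u-\bar u,\,y-q-k\bar s\rangle\ge0$$
for all $(y,u)$ in the graph of $A+B$. By maximality, $q_k:=q+k\bar s\in\Gamma_*$.

Write $\bar u=a_k+b_k$ with $a_k\in Aq_k$ and $b_k\in Bq_k$. Since $\|q_k\|\le k^2$ for large $k$, (3.7) gives $\tau_k\|b_k\|^2\le C$.

Consider stage $k$ of the auxiliary run, in which $g=h$. Put $y_k=q_k/k=\bar s+q/k$. The monotonicity of $A$ and (2.4), applied at $kw_n$ and $q_k$, give
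$$\langle m_n-\bar u,w_n-y_k\rangle\ge-C/k .$$
Let $\Psi=h+\langle\bar u,\cdot\rangle$. This function is minimal at $\bar s$ and Lipschitz on bounded sets. When $\beta_n>0$, the bracket in (3.3) with $y=y_k$ is therefore at most
$$\Psi(y_k)-\Psi(z_{n+1})+C/k\le\Psi(y_k)-\Psi(\bar s)+C/k=O(1/k).$$
By (3.4),
$$V_h(y_k,Js_{k+1})\le\tfrac12V_h(y_k,Js_k)+C/k .$$
For all $\xi\in E^*$, the definition of $V_h$ and (2.3) give
$$|V_h(y_k,\xi)-V_h(\bar s,\xi)|\le \frac Ck\big(1+V_h(\bar s,\xi)\big).$$
So the numbers $d_k=V_h(\bar s,Js_k)$ satisfy $d_{k+1}\le\frac23d_k+C/k$ for large $k$, and thus $d_k=O(1/k)$.

By Remark 2.3(b), $s_k\to\bar s$ and $Js_k\to-\bar u$. Moreover, $d_k\le k^{-1/2}$ for large $k$, and then
$$\|\bar u+Js_k\|\le\delta_k. \tag{3.8}$$

We next show that $\delta_k\to0$. Choose $s_k'$ with $V_h(s_k',Js_k)\le k^{-1/2}$ and $\|Js_k'-Js_k\|\ge\delta_k/2$. The sequence $\{s_k'\}$ is bounded by (2.3), and $Js_k\to J\bar s$. Hence
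$$V_{h^*}(J\bar s,s_k')=V_h(s_k',J\bar s)\to0 .$$
Property (F2) of $h^*$ gives $Js_k'\to J\bar s$, so $\delta_k\to0$.

The main run uses $M_k=\sigma_k((A-\bar u)+B_{\tau_k}+c_k)$ with $c_k=\bar u+Js_k$. We have $\sigma_k\to\infty$ and $\sigma_k\tau_k\le1/k$. By (3.8), $\sigma_k\|c_k\|\le\delta_k^{1/2}$ for large $k$. Theorem 3.4, applied to $A-\bar u$ and $B$, completes the proof. □

Our last theorem concerns all algorithms. Fix $E$ and $B$. A *deterministic first-order method* is any rule which, for each $n\ge1$, produces a query point $w_n\in E$ and an iterate $x_n\in E$ from the values $Aw_1,\dots,Aw_{n-1}$ of a single-valued operator $A$. The rule may use unlimited memory and complete knowledge of $B$. Algorithm 3.1 with (3.1) is such a method. The proof below uses a resisting oracle in the sense of [18].

**Theorem 3.6.** *Every nonreflexive real Banach space $E$ has a closed subspace $Y$ with the following property. Let $B=N_Y$ be its normal cone operator. For each deterministic first-order method there is a convex function $\varphi:E\to\mathbb R$ with Lipschitz gradient $A=\nabla\varphi$ such that $\Gamma\ne\emptyset$, but $\{x_n\}$ does not converge weakly to any point of $\Gamma$.*

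*Proof.* By James's theorem [13], there are bounded sequences $\{e_j\}\subset E$ and $\{\psi_i\}\subset E^*$ such that $\psi_i(e_j)=1$ for $i\le j$ and $\psi_i(e_j)=0$ for $i>j$. Let $Y$ be the closed span of $\{e_j\}$. Then
$$\psi_i(x)\to0\quad\text{for every }x\in Y. \tag{3.9}$$
Put $\lambda=\psi_1-\psi_2$ and $\nu=\psi_2-\psi_3$. Then $\lambda(e_1)=\nu(e_2)=1$, and each of these functionals vanishes on all the other $e_j$. Set $\lambda_k=\lambda$ for even $k$ and $\lambda_k=1-\lambda$ for odd $k$.

*Adding a constraint.* Let $\varphi\ge0$ be convex, with Lipschitz gradient and $\|\nabla\varphi\|\le1$. Let $Q$ be a finite set on which $\varphi>0$, let $\ell$ be a continuous affine function, and let $0<\epsilon\le1$. Choose $\gamma>0$ such that $\gamma\|\nabla\ell\|\le1$ and $\gamma\ell<\varphi$ on $Q$. Define
$$\tilde\varphi=\varphi+\epsilon\chi(\gamma\ell-\varphi),\qquad\text{where }\chi(r)=\int_0^r\min\{1,t^+\}\,dt .$$
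The function $(a,b)\mapsto a+\epsilon\chi(b-a)$ is convex and nondecreasing in $a$, so $\tilde\varphi$ is convex. Also,
$$\tilde\varphi\ge\varphi,\qquad\{\tilde\varphi=0\}=\{\varphi=0\}\cap\{\ell\le0\},\qquad\nabla\tilde\varphi=\nabla\varphi\ \text{ on }Q. \tag{3.10}$$
With $\chi'$ evaluated at $\gamma\ell-\varphi$, we have $\nabla\tilde\varphi=(1-\epsilon\chi')\nabla\varphi+\epsilon\chi'\gamma\nabla\ell$. Hence
$$\|\nabla\tilde\varphi\|\le1,\qquad\|\nabla\tilde\varphi-\nabla\varphi\|\le2\epsilon,\qquad\operatorname{Lip}(\nabla\tilde\varphi)\le\operatorname{Lip}(\nabla\varphi)+4\epsilon. \tag{3.11}$$

*The oracle.* Start with $\varphi=0$, $I_0=[0,1]$ and $k_0=0$. The $j$-th constraint added will use $\epsilon=2^{-j}$. When the method has produced $w_n$ and $x_n$, do the following.

1. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ with $\nu(w_n)\notin I_n$. Choose an affine function $\ell_n'$ of $\nu$ which is positive at $w_n$ and nonpositive on $\nu^{-1}(I_n)$. Add $\ell_n'$ with $Q=\{w_1,\dots,w_{n-1}\}$. By (3.10), the new function is positive at $w_1,\dots,w_n$.
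2. Put $k_n=k_{n-1}+1$ if $\lambda_{k_{n-1}}(x_n)<1/3$, and $k_n=k_{n-1}$ otherwise. Add $\ell_n=2^{-k_n}\lambda_{k_n}-\psi_{n+2}$ with $Q=\{w_1,\dots,w_n\}$.
3. Return the gradient of the current function at $w_n$.

*A common feasible point.* Let $F$ be the set of values that $\{k_n\}_{n\ge1}$ takes at least once but only finitely often. For $k\in F$, let $N_k$ be the last $n$ with $k_n=k$. Take $b\in\bigcap_nI_n$ and $a\in\{0,1\}$, and put
$$p=ae_1+be_2+\sum_{k\in F}2^{-k}e_{N_k+2}\in Y.$$
Then $\lambda(p)=a$ and $\nu(p)=b$. If $k_n$ is eventually equal to some $K$, we choose $a$ so that $\lambda_K(p)=0$.

Clearly $\ell_n'(p)\le0$ for all $n$. If $k_n\in F$, then $\psi_{n+2}(p)\ge2^{-k_n}$ and $\lambda_{k_n}(p)\le1$. If $k_n\notin F$, then $\psi_{n+2}(p)\ge0$ and $\lambda_{k_n}(p)=0$. In both cases $\ell_n(p)\le0$.

*The limit problem.* All the functions constructed vanish at $p$, and by (3.11) their gradients converge uniformly. So they increase to a convex function $\varphi\ge0$ with $4$-Lipschitz gradient and $\varphi(p)=0$. By (3.10), the answers given to the method are the values $\nabla\varphi(w_n)$. The set $\Gamma$ consists of the minimizers of $\varphi$ on $Y$, and therefore
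$$p\in\Gamma=\{x\in Y:\ell_n(x)\le0\text{ and }\ell_n'(x)\le0\text{ for all }n\}.$$

Suppose that $x_n\rightharpoonup x\in\Gamma$. Successive increases of $k_n$ require alternately $\lambda(x_n)<1/3$ and $\lambda(x_n)>2/3$. Since $\lambda(x_n)$ converges, there is $K$ such that $k_n=K$ and $\lambda_K(x_n)\ge1/3$ for all large $n$. Thus $\lambda_K(x)\ge1/3$. But then $\ell_n(x)\le0$ gives $\psi_{n+2}(x)\ge2^{-K}/3$ for all large $n$, contrary to (3.9). □

An everywhere defined continuous monotone operator is maximal monotone. Theorems 3.4 and 3.6 therefore give the following characterization.

**Corollary 3.7.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ is reflexive.*

(b) *For each maximal monotone $B$, some deterministic first-order method converges strongly to a point of $\Gamma$ for every continuous monotone $A:E\to E^*$ with $\Gamma\ne\emptyset$.*

(c) *Statement* (b) *holds with weak convergence, and with $A$ restricted to Lipschitz gradients of convex functions.*

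## 4. Applications

Throughout this section, $E$ is reflexive and normed as in Section 2, $f$ is admissible, and (2.5) holds.

### 4.1. Minimization problems

Let $h_1:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $h_2:E\to\mathbb R$ be convex and continuous. Take $A=\partial h_2$ and $B=\partial h_1$. Then
$$R_\tau x=\arg\min_y\Big\{h_1(y)+\frac1{2\tau}\|y-x\|^2\Big\},$$
and by the sum rule $\Gamma$ is the set $\Omega$ of minimizers of $h_1+h_2$. Theorem 3.4 gives the following result. Unlike [19, Theorem 4.1], it does not require $h_2$ to be differentiable.

**Theorem 4.1.** *If $\Omega\ne\emptyset$, then Algorithm 3.1 with (3.1) converges strongly to $\Pi_\Omega v$, for every choice of subgradients of $h_2$.*

### 4.2. Split feasibility problems

Let $E_2$ be any real Banach space and let $L:E\to E_2$ be bounded and linear. Let $S\subset E$ and $Q\subset E_2$ be nonempty, closed and convex. Take for $h_1$ the indicator function of $S$, and let $h_2(x)=\operatorname{dist}(Lx,Q)$. Then $R_\tau$ is the metric projection onto $S$, and Theorem 4.1 applies.

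**Theorem 4.2.** *If $\Upsilon=S\cap L^{-1}(Q)$ is nonempty, then Algorithm 3.1 with (3.1) converges strongly to $\Pi_\Upsilon v$.*

### 4.3. Inconsistent linear equations

Let $L:E\to E^*$ be bounded, linear and monotone, and let $d\in E^*$. Take $Ax=Lx-d$ and $B=0$ in Theorem 3.5, with $\tau_k=4^{-k}$. The resulting method does not use the adjoint of $L$.

**Theorem 4.3.** *If $\|Lx-d\|$ attains its infimum, then the main run converges strongly to the minimizer of $g$ among the minimizers of $\|Lx-d\|$.*

## 5. Examples

The two examples below compare our hypotheses with those of [19].

**Example 5.1.** A function satisfying the hypotheses of [19, Theorem 3.3] is uniformly convex on bounded sets [9]. Its existence therefore implies that $E$ has an equivalent uniformly convex norm [5].

Now let $E$ be the $\ell_2$-sum of the spaces $(\mathbb R^j,\|\cdot\|_j)$, $j\ge2$. This space is reflexive. Both $E$ and $E^*$ are locally uniformly convex, being $\ell_2$-sums of such spaces. Since $\|x\|_\infty\le\|x\|_j\le2\|x\|_\infty$ on $\mathbb R^j$, the space $E$ contains the spaces $\ell_\infty^j$ uniformly and is not superreflexive.

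Thus no function on $E$ meets the hypotheses of [19]. Theorems 3.4 and 3.5 apply with $f=\frac12\|\cdot\|^2$.

**Example 5.2.** Let $f$ be as in [19] and put $S=\nabla f^*\circ(\nabla f-A)$. The BISM property says that $\langle Ax-Ay,Sx-Sy\rangle\ge0$, or equivalently,
$$D_f(Sx,Sy)+D_f(Sy,Sx)\le\langle\nabla f(x)-\nabla f(y),Sx-Sy\rangle .$$
If $y_n\to x$, this inequality and (F1) show that $\{Sy_n\}$ is bounded. Then $D_f(Sx,Sy_n)\to0$, and (F2) gives $Sy_n\to Sx$. So $A=\nabla f-\nabla f\circ S$ is continuous. Hence Theorem 3.4 covers every monotone BISM operator.

Monotonicity does have to be assumed. On $\mathbb R^2$, let $f(s,t)=\phi(s)+t^2/2$, where $\phi(s)=s^2/2$ for $s\ge0$ and $\phi(s)=3s^2/2$ for $s\le0$. This function satisfies the hypotheses of [19].

Let $\Delta$ be the diagonal and put $A=\nabla f-\nabla f\circ\Pi_\Delta$. Then $S=\Pi_\Delta$ and $A$ takes values in $\Delta^\perp$, so $A$ is BISM. For $s<0<3s+t$, a direct computation gives
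$$A(s,t)=\tfrac12(3s-t)(1,-1).$$
Let $P$ be the segment of points $x_r=(-2+r,12+2r)$ with $|r|\le1$, and put $B=N_P+(9,-9)$. Then
$$(A+B)x_r=\tfrac r2(1,-1)+N_P(x_r).$$
So $x_r\in\Gamma$ exactly when $r(r'-r)\le0$ for all $|r'|\le1$. This gives $\Gamma=\{x_{-1},x_0,x_1\}$, which is not convex. The anchor $v=x_{1/2}$ has two Bregman nearest points in $\Gamma$, so $\Pi_\Gamma v$ is not defined.

## 6. Conclusions

With feedback step lengths, an inertial Halpern method converges strongly to $\Pi_\Gamma v$ in every reflexive Banach space, for every solvable problem (1.1) and every admissible $f$. Reflexivity is exactly the condition under which a deterministic first-order method with this scope exists. With a growth bound for $A$ and locally uniformly convex norms, a second run extends the result to least-residual solutions. We have not obtained convergence rates. We also do not know whether the metric resolvent can be replaced by the Bregman resolvent in every reflexive space.
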